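# The parallelogram law sets the limit of distance-matrix algorithms for robust mean estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimators that return an affine combination of $K$ block means, with coefficients depending only on the mutual distances between these means. The search algorithm of Depersin and Lecué is one of them. In any norm, it achieves the error $s$ of a single block mean. We show that the possible improvement is governed by the parallelogram defect $\eta$ of the norm, that is, its Jordan–von Neumann constant minus one.

In every Banach space, under a second moment assumption and with up to $K/100$ outliers, one such estimator has error $O(\sqrt\eta\,s+r)$ with probability exponentially close to one, where $r$ is the subgaussian rate. In $\ell_p$ for $p\ne2$, and in $\ell_2(F)$ for every non-Hilbertian $F$, the term $\sqrt\eta\,s$ has the optimal order for large $K$. This holds for any fixed constant in front of $r$, and even for i.i.d. data. With outliers, every such estimator with nonnegative coefficients loses a factor of order at least $\sqrt K$ against $r$ in each of these spaces.

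**Keywords:** Robust mean estimation, median-of-means, lower bounds, Jordan–von Neumann constant.

## 1. Introduction

Let $\mathcal X$ be a real Banach space and let $X$ be a separably valued random vector in $\mathcal X$ with mean $\mu$. Split $N=nK$ data into $K$ blocks of size $n$, independently of their values. Write $\bar X_1,\dots,\bar X_K$ for the block means and $\Delta=(\|\bar X_k-\bar X_l\|)_{k,l}$ for their mutual distance matrix. A *distance rule* is an estimator
$$\hat\mu=\sum_{k=1}^Kw_k(\Delta)\bar X_k,\qquad \sum_{k=1}^K w_k(\Delta)=1.$$
The weights may be negative or randomized, and no limit is put on the cost of computing them. Both search algorithms of Depersin and Lecué (manuscript) are distance rules. So are Krum and MultiKrum in distributed learning.

Two rates are relevant. For an uncorrupted i.i.d. sample, put
$$s=\big(\mathbb E\|\bar X_1-\mu\|^2\big)^{1/2},\qquad r=\Big(\mathbb E\Big\|\frac1N\sum_{i=1}^NX_i-\mu\Big\|^2\Big)^{1/2}+\sup_{\|f\|_*\le1}\big(\operatorname{Var}f(\bar X_1)\big)^{1/2}.$$
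In a Hilbert space, $s=\sqrt{\operatorname{Tr}(\Sigma)K/N}$, and $r=\sqrt{\operatorname{Tr}(\Sigma)/N}+\sqrt{\|\Sigma\|_{op}K/N}$ is the subgaussian rate. Earlier work falls into three groups.

- Metric procedures reach the rate $s$ with probability $1-e^{-\Omega(K)}$ in any norm. This goes back to Nemirovsky and Yudin (1983), Minsker (2015) and Hsu and Sabato (2016). The proof of Theorem 1 of Depersin and Lecué also uses only the Markov and triangle inequalities. Hsu and Sabato give lower bounds for such procedures, and Bareilles et al. (2026) study Krum, but those results concern constant factors.

- With unrestricted access to the data, the rate $r$ is attainable for any norm on $\mathbb R^d$ (Lugosi and Mendelson, 2019; Depersin and Lecué, 2022b). These estimators evaluate linear functionals of the data. See Aden-Ali et al. (2026) for recent results on $\ell_p$ norms.

- In Euclidean space, the rate $r$ is attainable in polynomial time (Hopkins, 2020; Cherapanamjeri et al., 2019; Depersin and Lecué, 2022a). There $\Delta$ determines the block means up to an isometry, so the gap between $s$ and $r$ is due to the search algorithm and not to its input.

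We ask how far a better use of $\Delta$ can go in a general norm. The answer depends on the *parallelogram defect*
$$\eta=\eta(\mathcal X)=\sup_{(x,y)\ne(0,0)}\frac{\|x+y\|^2+\|x-y\|^2}{2\|x\|^2+2\|y\|^2}-1\in[0,1].$$
It vanishes exactly for Hilbert spaces (Jordan and von Neumann, 1935). Clarkson (1937) showed that $\eta(\ell_p)=2^{|2/p-1|}-1$, which is of order $\min(1,|p-2|)$. Summing over coordinates gives $\eta(\ell_2(F))=\eta(F)$.

**Assumption 1** *The data are obtained from $N$ independent copies of $X$, with $\mathbb E\|X\|^2<\infty$, by replacing at most $K/100$ of them by arbitrary vectors.*

Sections 2 and 3 give a distance rule with error $O(\sqrt\eta\,s+r)$ under this assumption. Section 4 contains the main result: in $\ell_p$ and $\ell_2(F)$, for large $K$ and any fixed constant in front of $r$, the coefficient $\sqrt\eta$ has the right order. Thus, in $\ell_1$, $\ell_3$ or $\ell_\infty$, no processing of $\Delta$ removes the term of order $s$. Section 5 shows that outliers force a loss of order $\sqrt K$ on rules with nonnegative weights. Section 6 treats distances known with finite precision, including in Hilbert space. To our knowledge, no earlier result separates the rate of all distance rules from $r$.

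**Notations:** $C$ denotes an absolute constant that may change from line to line. The $\ell_p$ norm of a real vector is $|\cdot|_p$, and $h^{\otimes2}=hh^\top$. The $\varepsilon_i$ are independent uniform signs.

## 2. A Euclidean correction of the mutual distance matrix

We first show that the variance identity of Hilbert spaces survives with an error linear in $\eta$. Comparison with a Euclidean norm would not give this, since the bound of Passer (2013) on the Banach–Mazur distance depends on the dimension. We use instead a doubling argument, in the tradition of Hyers (1941) and of Kalton's (1978) work on quasi-linear maps.

**Lemma 1** *If $x\in\mathcal X$ and $Y$ is centered and square integrable, then*
$$\big|\mathbb E\|x+Y\|^2-\|x\|^2-\mathbb E\|Y\|^2\big|\le C\eta\big(\|x\|^2+\mathbb E\|Y\|^2\big).$$

**Proof.** The left side is at most $2\|x\|\mathbb E\|Y\|$, so we may assume $\eta\le1/50$. The definition of $\eta$, applied to $(x,y)$ and to $(x+y,x-y)$, gives
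$$\big|\|x+y\|^2+\|x-y\|^2-2\|x\|^2-2\|y\|^2\big|\le2\eta(\|x\|^2+\|y\|^2).\tag{1}$$
Let $g(x,y)=(\|x+y\|^2-\|x-y\|^2)/4$. This function is symmetric and $|g(x,y)|\le\|x\|\|y\|$. By (1), $\|x+y\|^2-\|x\|^2-\|y\|^2$ differs from $2g(x,y)$ by at most $\eta(\|x\|^2+\|y\|^2)$. It is therefore enough to bound $\mathbb Eg(x,Y)$.

Apply (1) to the two pairs $(x\pm\frac{y+z}2,\frac{y-z}2)$ and subtract. This gives
$$\big|g(x,y)+g(x,z)-2g(x,\tfrac{y+z}2)\big|\le C\eta(\|x\|^2+\|y\|^2+\|z\|^2).\tag{2}$$
Taking $z=0$ and using symmetry,
$$|g(x,y)-2g(x/2,y)|\le C\eta(\|x\|^2+\|y\|^2).\tag{3}$$

Let $Y_j$ be the average of $2^j$ independent copies of $Y$, and let $Y_j'$ be an independent copy of $Y_j$. Jensen's inequality gives $\mathbb E\|Y_j-Y_j'\|^2\ge\mathbb E\|Y_j\|^2$. So (1) yields
$$\mathbb E\|Y_{j+1}\|^2\le(3/4+\eta)\,\mathbb E\|Y_j\|^2\le0.77\,\mathbb E\|Y_j\|^2.$$
Put $d_j=2^j\,\mathbb Eg(2^{-j}x,Y_{3j})$. Using (2) three times and (3) once,
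$$|d_{j+1}-d_j|\le C\eta\,2^j\big(4^{-j}\|x\|^2+0.77^{3j}\,\mathbb E\|Y\|^2\big).$$
These bounds are summable because $2\cdot0.77^3<1$. Also $|d_j|\le\|x\|\mathbb E\|Y_{3j}\|\to0$. Hence $|\mathbb Eg(x,Y)|=|d_0|\le C\eta(\|x\|^2+\mathbb E\|Y\|^2)$. ■

For a vector $\nu$ whose coordinates sum to zero, define
$$q(\nu)=-\frac12\sum_{k,l}\nu_k\nu_l\Delta_{kl}^2 .$$

**Lemma 2** *If the $\bar X_k$ with $\nu_k\ne0$ lie in a ball of radius $\rho$, then*
$$\Big|q(\nu)-\Big\|\sum_k\nu_k\bar X_k\Big\|^2\Big|\le C\eta\rho^2|\nu|_1^2 .$$

**Proof.** By homogeneity, assume that the positive and negative parts of $\nu$ are probability vectors. Draw block means $U,U'$ according to the first and $V,V'$ according to the second, all independently. Then
$$q(\nu)=\mathbb E\|U-V\|^2-\tfrac12\mathbb E\|U-U'\|^2-\tfrac12\mathbb E\|V-V'\|^2 .$$
Applying Lemma 1 conditionally on $V$, and then once more, gives
$$\mathbb E\|U-V\|^2=\|\mathbb EU-\mathbb EV\|^2+\mathbb E\|U-\mathbb EU\|^2+\mathbb E\|V-\mathbb EV\|^2+O(\eta\rho^2).$$
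The same formula holds for $(U,U')$ and $(V,V')$, and the variance terms cancel. ■

So $q$ is close to a Euclidean quadratic form. We make it Euclidean by the additive correction of multidimensional scaling (Lingoes, 1971). We then look for a large subset with small covariance, as is usual in robust statistics (Diakonikolas et al., 2016; Steinhardt et al., 2018).

> **Algorithm 1:** a distance rule based on a corrected matrix.
>
> **input:** the matrix $\Delta$. Set $k_0=\lfloor K/100\rfloor$.
>
> 1. Find a row of $\Delta$ whose $(K-3k_0)$-th smallest entry is minimal. Let $H$ index the $K-3k_0$ smallest entries of this row.
> 2. Find the least $\zeta\ge0$ such that $q(\nu)+\zeta|\nu|_2^2\ge0$ for all zero-sum $\nu\in\mathbb R^H$. Compute Euclidean points $(h_k)_{k\in H}$ with $|\sum_k\nu_kh_k|_2^2=q(\nu)+\zeta|\nu|_2^2$ for these $\nu$.
> 3. Among all $u\in[0,1]^H$ with $\sum_k(1-u_k)\le4k_0$, find $\hat u$ minimizing
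> $$\Big\|\sum_{k,l\in H}(u_k+u_l-1)_+(h_k-h_l)^{\otimes2}\Big\|_{op}.$$
> 4. **Return** the average $\hat\mu$ of the $\bar X_k$ over $\hat H=\{k:\hat u_k\ge3/4\}$.

Step 1 is the search of Depersin and Lecué with a different quantile. Step 2 is an eigendecomposition, and Step 3 is a semidefinite program of size polynomial in $K$. The algorithm needs no knowledge of $\eta$, $s$ or $r$.

## 3. Statistical guarantee for $\hat\mu$

**Theorem 1** *In any Banach space, under Assumption 1, the output of Algorithm 1 satisfies*
$$\|\hat\mu-\mu\|\le C(\sqrt\eta\,s+r)$$
*with probability at least $1-4\cdot2^{-K/100}$.*

We use two classical results.

- *Control by two points* (Talagrand, 1995, Theorem 3.1.1). Let $Y=(Y_1,\dots,Y_K)$ have independent coordinates and let $\mathcal A$ be measurable. Let $d(Y)$ be the minimum over $y,y'\in\mathcal A$ of the number of $k$ with $Y_k\notin\{y_k,y_k'\}$. Then $\mathbb P(d(Y)\ge t)\le2^{-t}\,\mathbb P(Y\in\mathcal A)^{-2}$.
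- *The little Grothendieck theorem* (Pisier, 2012, Section 5). For a linear map $M:\ell_\infty^d\to\ell_2$, there is a probability vector $\omega$ such that $|Mx|_2^2\le\frac\pi2\|M\|^2\sum_k\omega_kx_k^2$ for all $x$.

**Proof.** Let $Y_k$ be the centered block means before corruption, and let $\Phi(y)=\sup_{\|f\|_*\le1}\sum_k|f(y_k)|$. Symmetrization and contraction give
$$\mathbb E\Phi(Y)\le K\sup_{\|f\|_*\le1}\mathbb E|f(Y_1)|+4\,\mathbb E\Big\|\sum_kY_k\Big\|\le4Kr.$$
So $\mathcal A=\{y:\Phi(y)\le16Kr,\ \sum_k\|y_k\|^2\le4Ks^2\}$ has probability at least $1/2$. With the probability stated in the theorem, $d(Y)\le k_0$. We work on this event.

Discard the at most $k_0$ unmatched indices. On the others, $\sum_k\|Y_k\|^2\le8Ks^2$, so at most $k_0$ of them have $\|Y_k\|>30s$. Discard these and the corrupted blocks as well. This leaves a set $G$ with $|G|\ge K-3k_0$ and
$$\max_{k\in G}\|\bar X_k-\mu\|\le30s,\qquad\Big\|\sum_{k\in G}x_k(\bar X_k-\mu)\Big\|\le32Kr\,|x|_\infty\quad\text{for all }x\in\mathbb R^G.\tag{4}$$

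*Steps 1 and 2.* Every row indexed by $G$ has $K-3k_0$ entries at most $60s$, so the selected row does too. Since $H$ meets $G$, all block means indexed by $H$ lie within $150s$ of $\mu$. Lemma 2 and $|\nu|_1^2\le K|\nu|_2^2$ then give $\zeta\le C\eta s^2K$. Consequently, for zero-sum $\nu\in\mathbb R^H$ with $|\nu|_\infty\le2/K$,
$$\bigg|\Big|\sum_k\nu_kh_k\Big|_2^2-\Big\|\sum_k\nu_k\bar X_k\Big\|^2\bigg|\le C\eta s^2.\tag{5}$$

*A feasible point for Step 3.* Put $\rho=\sqrt\eta\,s+r$. For $J\subset H$, let $h_J$ be the average of $(h_k)_{k\in J}$ and let
$$S(J)=\sum_{k\in J}(h_k-h_J)^{\otimes2}=\frac1{2|J|}\sum_{k,l\in J}(h_k-h_l)^{\otimes2}.$$
Set $G_1=G\cap H$ and $Mx=\sum_{k\in G_1}x_k(h_k-h_{G_1})$. If $\bar x$ is the average of $x$, then $Mx=\sum_{k\in G_1}(x_k-\bar x)h_k$. So (4) and (5) show that $M:\ell_\infty^{G_1}\to\ell_2$ has norm at most $CK\rho$.

Take $\omega$ from the little Grothendieck theorem and let $G_2=\{k\in G_1:\omega_k\le100/K\}$. Then $|H\setminus G_2|\le4k_0$, and $|Mx|_2^2\le CK\rho^2|x|_2^2$ for $x$ supported on $G_2$. Hence $\|S(G_2)\|_{op}\le CK\rho^2$. The indicator of $G_2$ is thus feasible in Step 3, with value at most $CK^2\rho^2$.

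*Conclusion.* We have $|H\setminus\hat H|\le16k_0$, and $\hat u_k+\hat u_l-1\ge1/2$ for $k,l\in\hat H$. Therefore $\|S(\hat H)\|_{op}\le CK\rho^2$.

The set $I=\hat H\cap G_2$ has at least $K-23k_0\ge K/2$ elements. For $J\in\{\hat H,G_2\}$, Cauchy–Schwarz gives $|h_I-h_J|_2^2\le\|S(J)\|_{op}/|I|$. So $|h_{\hat H}-h_{G_2}|_2\le C\rho$. By (5), $\hat\mu$ is within $C\rho$ of the average of $(\bar X_k)_{k\in G_2}$. By (4), that average is within $Cr$ of $\mu$. ■

When $\eta=0$ we recover the known subgaussian rate. In $\ell_p$ with $p$ close to $2$, the coefficient of $s$ is of order $\sqrt{|p-2|}$, in every dimension.

## 4. A lower bound for all distance rules

In this section and the next, $\mathcal X$ is either $\ell_p$ with $p\in[1,\infty]\setminus\{2\}$, or $\ell_2(F)$ for a Banach space $F$ with $\eta(F)>0$. Put $\bar p=p$ if $\mathcal X=\ell_p$ with $2<p<\infty$, and $\bar p=2$ otherwise.

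**Theorem 2** *For all $A\ge1$ and $a\in(0,1]$, there are $c,K_0>0$, depending only on $A$ and $a$, with the following property. Let $K\ge K_0\bar p/\eta$ and let $N$ be any multiple of $K$. For every distance rule, there is a finitely supported law on $\mathcal X$ such that, on an i.i.d. sample without outliers,*
$$\mathbb P\big(\|\hat\mu-\mu\|>c\sqrt\eta\,s+Ar\big)\ge e^{-aK}.$$

We construct two kinds of unit vectors with the same mutual distances. Those of the first kind are centered, while those of the second share a shift of length of order $\sqrt\eta$. As in the one-dimensional lower bounds of Catoni (2012) and Devroye et al. (2016), a rare kind is over-represented with probability $e^{-aK}$. Here the matrix $\Delta$ does not reveal that this has happened.

**Proof.** Isometric embeddings preserve $s$ and, by Hahn–Banach, $r$. Since $\ell_\infty$ contains $\ell_3$ isometrically and $\eta(\ell_3)\ge1/4$, we may assume $p<\infty$. For $\ell_2(F)$ we set $p=2$, and for $\ell_p$ we set $F=\mathbb R$. In all cases $\mathcal X=\ell_p(F)$, so $p$-th powers of norms add over separate groups of coordinates.

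*Two kinds of spikes.* Let $L=N^2$. Call unit vectors $e_1,\dots,e_L$ an *$R$-system* if the norm of $\sum_\iota c_\iota e_\iota$ does not depend on the signs of the $c_\iota$, and $\|e_\iota\pm e_{\iota'}\|^p=R$ for $\iota\ne\iota'$. Disjointly supported unit vectors form a $2$-system.

Given $x,y\in F$, not both zero, equip $\Omega=\{x,-x,y,-y\}^L$ with the uniform measure, counting repeated values with multiplicity. The space $L_p(\Omega;F)$ is isometric to a finite group of coordinates of $\mathcal X$. Its normalized coordinate maps form an $R$-system with
$$R=R(x,y)=2^{p-2}+\frac{\|x+y\|^p+\|x-y\|^p}{2(\|x\|^p+\|y\|^p)}.$$

We choose an $R_0$-system $(e_\iota)$ and an $R_1$-system $(e'_\iota)$ with $R_0<R_1$ as follows.

| Space | $R_0$ | $R_1$ |
|---|---|---|
| $\ell_p$, $p>2$ | $2$ (disjoint supports) | $R(1,1)=2^{p-1}$ |
| $\ell_2(F)$ | $2$ (disjoint supports) | $R(x,y)\ge2+\eta/2$, for a suitable pair |
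| $\ell_p$, $p<2$ | $R(1,1)=2^{p-1}$ | $R(1,0)=1+2^{p-2}$ |

Put $\alpha^p=R_0/R_1$ and $\beta^p=1-\alpha^p$. Then
$$\beta^2\ge\eta/32.\tag{6}$$
Indeed, in the first row $\beta^2\ge\beta^p\ge\min(1,p-2)/2\ge\eta/2$. In the second, $\beta^2\ge\eta/5$. In the third, $\beta^p\ge(2-p)/4$ and $\eta\le2-p$, and we use $t^t\ge1/2$ for $t\in(0,1]$.

Place the two systems, and a vector $v$ of norm $\beta$, on three separate groups of coordinates. The *plain spikes* with label $\iota$ are $\pm e_\iota$. The *biased spikes* with label $\iota$ are $v\pm\alpha e_\iota'$. Every spike has norm one, and two spikes of the same kind with different labels are at distance $R_0^{1/p}$.

Take $m$ copies of this construction on separate coordinates. We call them *types* $1,\dots,m$, and write $v_1,\dots,v_m$ for their shifts.

If each $z_i$ is a spike or one of the vectors $\alpha e'_\iota$, then for all real $c_i$,
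$$\mathbb E\Big\|\sum_i\varepsilon_ic_iz_i\Big\|^2\le T^2\sum_ic_i^2,\qquad T^2=9m\bar p.\tag{7}$$
For $p>2$, this holds because the type 2 constant of $\ell_p$ is at most $\sqrt{p-1}$. For $\ell_2(F)$, we may work in $\ell_2(\operatorname{span}(x,y))$, which is $\sqrt2$-isomorphic to a Hilbert space. For $p<2$, replace $p$ by $2$ in the norms of the $3m$ groups and in their sum. Our norm is at most $\sqrt{3m}$ times the resulting Hilbert norm, in which each $z_i$ has squared norm at most $3$.

*The laws.* Fix $\gamma\ge1$ and put $\lambda=\min(n,\gamma)$. A *scenario* is a list of nonnegative pairs $(\pi_j,b_j)_{j\le m}$ with $\pi_j+b_j\le1$. In this scenario, $X/n$ is

- a plain spike of type $j$ with probability $\lambda\pi_j/(nm)$,
- a biased spike of type $j$ with probability $\lambda b_j/(nm)$,
- zero otherwise.

Labels and signs are uniform. Each block mean is the sum of the spikes in its block, and $\mu=(\lambda/m)\sum_jb_jv_j$. Given everything except the labels, all labels in the sample are distinct with probability at least $1/2$.

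We claim that
$$s\le3\gamma,\qquad r\le3T\sqrt{\gamma/K}+\sigma,\qquad\text{where }\ \sigma^2=\frac\lambda m\sup_{\|f\|_*\le1}\sum_jb_jf(v_j)^2.\tag{8}$$
The number of spikes in a block has second moment at most $\lambda+\lambda^2$, which gives the bound on $s$. Symmetrization and (7) bound the first term of $r$ by $2T\sqrt{\lambda/K}$. For $\|f\|_*\le1$, sign invariance and (7) give $\sum_\iota f(e_\iota)^2\le T^2$ and $\sum_\iota f(\alpha e'_\iota)^2\le T^2$. Hence $\operatorname{Var}f(\bar X_1)\le\lambda T^2/L+\sigma^2$, and (8) follows from $L\ge K$.

Let $W_j$ be the sum over $k$ of $w_k$ times the number of biased spikes of type $j$ in block $k$. Projecting on the coordinates of the shifts gives
$$\|\hat\mu-\mu\|\ge\beta\,\big|(W_j-\lambda b_j/m)_{j\le m}\big|_p.\tag{9}$$

It now suffices to find a scenario and a number $D\ge c_1\beta$ such that
$$A\sigma\le D/4\qquad\text{and}\qquad\mathbb P(\|\hat\mu-\mu\|\ge D)\ge e^{-aK},\tag{10}$$
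where $c_1$, $\gamma$ and $m$ depend only on $(A,a)$. Indeed, (6) and (8) then give $Ar\le D/2$ for $K_0$ large, and $c\sqrt\eta\,s<D/2$ for $c$ small.

We fix $\gamma=\max(64A^2,\log(16/a))$. A block is then empty with probability at most $a/16$ whenever all $\pi_j+b_j=1$. We argue for a fixed partition and a fixed value of the rule's random seed, and average over both at the end.

*First case: $\ell_p$ with $p>2$, or $\ell_2(F)$.* Take $m=1$ and $(\pi_1,b_1)=(1-\theta,\theta)$, and put $\kappa=\theta^{1/3}$. Choose $\theta$ small enough that
$$\gamma\theta\le\min(a/16,\kappa/2),\qquad2\kappa\log(1/\theta)\le a/4,\qquad A\sqrt{\gamma\theta}\le\kappa/8.$$

Condition on which data are nonzero, and let $n_k$ be their number in block $k$. Suppose that all labels are distinct and that each block has at most one biased spike. Then
$$\Delta_{kl}^p=n_k+n_l\qquad(k\ne l),$$
wherever the biased spikes are. This is because plain spikes have disjoint supports, and the difference of two biased spikes contributes $R_0=2$.

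Let $w$ be the weights assigned to this matrix, and let $J$ index the $\lceil\kappa K\rceil\le2\kappa K$ largest of them. Since the weights sum to one, $\sum_{k\in J}w_k\ge\kappa$.

Suppose no block is empty. Consider the event that the first spike of each block in $J$ is biased, all other spikes are plain, and all labels are distinct. Its conditional probability is at least $\frac12\theta^{2\kappa K}(1-\theta)^{\sum_kn_k}$. On this event, (9) gives an error of at least $\beta(\kappa-\gamma\theta)\ge\beta\kappa/2=:D$. Moreover,
$$\mathbb E\Big[\mathbf 1_{\{\min_kn_k\ge1\}}(1-\theta)^{\sum_kn_k}\Big]=\big((1-\lambda\theta/n)^n-(1-\lambda/n)^n\big)^K\ge(1-a/8)^K\ge e^{-aK/4}.$$
So the error is at least $D$ with probability at least $\frac12e^{-aK/2}\ge e^{-aK}$. Finally $A\sigma\le A\beta\sqrt{\gamma\theta}\le D/4$, which proves (10).

*Second case: $\ell_p$ with $p<2$.* Here $R_0<2$, so the distances show which blocks share a type. We hide instead which type is biased. Choose $m$ large enough that
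$$m\ge16\gamma^2/a,\qquad m\ge256A^2,\qquad6\gamma\,(\log m)/m\le a/4.$$
We use $m+1$ scenarios.

- In scenario $0$, every type has $(\pi,b)=(0,1)$.
- In scenario $j\ge1$, type $j$ has $(\pi,b)=(0,m^{-2})$ and every other type has $(\pi,b)=(1,0)$.

The *pattern* of the sample records which data are nonzero, together with their types. Call it *regular* if no block is empty, no block has two spikes of the same type, and each type occurs at most $3\lambda K/m$ times.

In scenario $0$, a block meets the first two conditions with probability at least $1-a/16-\gamma^2/m\ge1-a/8$. Given that all blocks meet them, the blocks remain independent, and each contains a given type with probability at most $2\lambda/m$. By Chebyshev's inequality and a union bound, the third condition then fails with probability at most $2m^2/K\le1/2$. So the pattern is regular with probability at least $\frac12e^{-aK/4}$ in scenario $0$.

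In scenario $j$, the probability of each regular pattern is at least its probability in scenario $0$ multiplied by $(m^{-2})^{3\lambda K/m}\ge e^{-aK/4}$.

Fix a regular pattern and let $S_k$ be the set of types in block $k$. If the labels are distinct, then in every scenario
$$\Delta_{kl}^p=|S_k\,\triangle\,S_l|+R_0|S_k\cap S_l|\qquad(k\ne l).$$
The weights, and hence the numbers $V_j=\sum_kw_k\mathbf 1_{\{j\in S_k\}}$, are therefore the same in all scenarios. There are two possibilities.

- Suppose $\sum_jV_j\ge\lambda/2$. Then $V_j\ge\lambda/(2m)$ for some $j$. In scenario $j$, (9) gives an error of at least $D_j:=\beta\lambda/(4m)$. In this scenario $\sigma=\beta\sqrt{\lambda/m^3}$, so $A\sigma\le D_j/4$.

- Suppose $\sum_jV_j<\lambda/2$. Then $\lambda=\gamma$, because $\lambda=n$ would force $|S_k|=n$ for all $k$ and $\sum_jV_j=\lambda$. In scenario $0$, (9) and Hölder's inequality give an error of at least $D_0:=\beta m^{1/p-1}\gamma/2$. In this scenario $\sum_jf(v_j)^2\le\beta^2m^{2/p-1}$ for $\|f\|_*\le1$. So $\sigma\le\beta m^{1/p-1}\sqrt\gamma$, and $A\sigma\le D_0/4$.

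Thus every regular pattern defeats the rule in some scenario $j$ for which $A\sigma\le D_j/4$. Summing over patterns, the probabilities $\mathbb P(\|\hat\mu-\mu\|\ge D_j)$ of these scenarios add up to at least $\frac14e^{-aK/2}$. This remains true after averaging over the seed and the partition. One of them is therefore at least $e^{-aK/2}/(4m+4)\ge e^{-aK}$, which proves (10). ■

**Remark 1** The theorem passes to any space containing $\ell_p$ isometrically, such as $L_p[0,1]$ or the Schatten class $S_p$, with $\eta=\eta(\ell_p)$. It cannot hold in every non-Hilbertian space, since $s\le d\,r$ in dimension $d$. This is why we pass from $F$ to $\ell_2(F)$.

## 5. The loss in the presence of outliers

In Theorem 2, the constant $c$ depends on $A$. This is because the biased spikes belong to the law and so contribute to $r$. If they are outliers instead, the dependence disappears.

**Theorem 3** *For every $a\in(0,1]$, there are $c,C_1,K_0>0$, depending only on $a$, with the following property. Let $K\ge K_0$ and let $N$ be a multiple of $K$. For every distance rule with nonnegative weights, there are data satisfying Assumption 1, with $s>0$, such that*
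$$r\le C_1\sqrt{\bar p/K}\;s\qquad\text{and}\qquad\mathbb P\big(\|\hat\mu-\mu\|\ge c\sqrt\eta\,s\big)\ge e^{-aK}.$$
*The weights may have arbitrary signs if $N=K$, if $\mathcal X=\ell_p$ with $2<p\le\infty$, or if $\mathcal X=\ell_2(F)$.*

**Proof.** Use the previous construction with $A=1$, leaving out scenario $0$ in the second case. Decrease $\theta$ or increase $m$ so that $2\kappa\le1/100$ or $3\gamma/m\le1/100$, respectively. The events used above then contain at most $K/100$ biased spikes. Their probability bounds require only that $K$ exceed a constant depending on $a$.

Draw a sample from the scenario, and define the clean sample by replacing every biased spike by zero. The adversary restores the biased spikes if there are at most $K/100$ of them, and otherwise does nothing. It needs neither the partition nor the seed of the rule.

The clean sample is i.i.d. and all its $b_j$ vanish. So $\mu=0$, and (8) gives $s\le3\gamma$ and $r\le3T\sqrt{\gamma/K}$. A clean block contains a spike with probability at least $1-e^{-1/2}$. Clean spikes are symmetric unit vectors, so Jensen's inequality gives $s^2\ge1-e^{-1/2}$. This proves the bound on $r$.

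In the first case, the error is at least $\beta\kappa$ on the event considered above. In the second case, nonnegative weights or $n=1$ give $\sum_jV_j=\sum_kw_k|S_k|\ge1$ for every regular pattern. So some $V_j$ is at least $1/m$, and the error in scenario $j$ is at least $\beta/m$. The same summation over patterns applies, and (6) concludes the proof. ■

For a fixed space, these rules therefore lose a factor of order at least $\sqrt K$ against $r$. On the same data, the simple search algorithm has error $O(s)$, so it is already optimal among them up to a factor $O(\eta^{-1/2})$.

## 6. Distances known with finite precision

We end with two consequences. The first returns to the Hilbert setting of Depersin and Lecué.

**Corollary 1** *Let $\mathcal X=\ell_2$ and $\delta\in(0,1/2]$. Suppose the rule receives a symmetric matrix whose entries are those of $\Delta$, up to adversarial relative errors of at most $\delta$. Under Assumption 1, Algorithm 1 has error at most*
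$$C\bigg(\sqrt{\frac{\delta\operatorname{Tr}(\Sigma)K}N}+\sqrt{\frac{\operatorname{Tr}(\Sigma)}N}+\sqrt{\frac{\|\Sigma\|_{op}K}N}\bigg)$$
*with probability at least $1-4\cdot2^{-K/100}$. Conversely, Theorem 2 holds in this model with $\eta$ replaced by $\delta$ and $\bar p=2$.*

**Proof.** The errors change only the constants in the analysis of Step 1. They change $q(\nu)$ by at most $C\delta s^2|\nu|_1^2$ for $\nu$ supported on $H$. So the proof of Theorem 1 applies with $\delta$ in place of $\eta$.

For the converse, let $F$ be the plane with the $\ell_p$ norm, where $p>2$ is chosen so that $\eta(F)=\delta$. The norm of $\ell_2(F)$ is within a factor $\sqrt{1+\delta}$ of the Hilbert norm, so the adversary may report distances in that norm. Apply Theorem 2 with $2A$ in place of $A$. ■

Hence the relative precision needed for the subgaussian rate over all covariance operators is of order $1/K$.

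The second consequence covers many more spaces. Suppose $\mathcal X$ fails to have type $2-\epsilon$ or cotype $2+\epsilon$ for some $\epsilon\in(0,1)$. By the theorem of Maurey and Pisier (1976), there is then a finite $p\ne2$ such that $\mathcal X$ contains every $\ell_p^d$ with distortion arbitrarily close to one.

**Corollary 2** *In such a space, Theorem 2 holds with $\eta=\eta(\ell_p)$ for all rules that read the distances rounded down to a grid $h\mathbb Z$, however small the fixed mesh $h>0$ is.*

**Proof.** The proof of Theorem 2 uses finitely many finitely supported laws in some $\ell_p^d$, and this list does not depend on the rule. Rescale the laws so that no possible nonzero entry of $\Delta$ lies on the grid. Then embed $\ell_p^d$ in $\mathcal X$ by a linear map that does not decrease norms, and increases them so little that no rounded entry changes. The error does not decrease, while $s$ and $r$ at most double. Apply Theorem 2 with $2A$ in place of $A$. ■

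## References

I. Aden-Ali, Y. Cherapanamjeri, M. M. Høgsgaard, K. G. Larsen and N. Zhivotovskiy. Phase transitions in heavy-tailed mean estimation under $\ell_p$ norms. arXiv:2611.20176, 2026.

G. Bareilles, W. Bouaziz, J. Fageot and E.-M. El-Mhamdi. Byzantine machine learning: MultiKrum and an optimal notion of robustness. arXiv:2602.03899, 2026.

O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. Henri Poincaré Probab. Stat.*, 48, 2012.

Y. Cherapanamjeri, N. Flammarion and P. Bartlett. Fast mean estimation with sub-Gaussian rates. *COLT*, 2019.

J. A. Clarkson. The von Neumann–Jordan constant for the Lebesgue spaces. *Ann. of Math.*, 38, 1937.

J. Depersin and G. Lecué. Fast and simple algorithms for robust mean estimation. Manuscript.

J. Depersin and G. Lecué. Robust sub-Gaussian estimation of a mean vector in nearly linear time. *Ann. Statist.*, 50, 2022a.

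J. Depersin and G. Lecué. Optimal robust mean and location estimation via convex programs with respect to any pseudo-norms. *Probab. Theory Related Fields*, 183, 2022b.

L. Devroye, M. Lerasle, G. Lugosi and R. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.*, 44, 2016.

I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

S. Hopkins. Mean estimation with sub-Gaussian rates in polynomial time. *Ann. Statist.*, 48, 2020.

D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *J. Mach. Learn. Res.*, 17, 2016.

D. H. Hyers. On the stability of the linear functional equation. *Proc. Natl. Acad. Sci. USA*, 27, 1941.

P. Jordan and J. von Neumann. On inner products in linear, metric spaces. *Ann. of Math.*, 36, 1935.

N. Kalton. The three space problem for locally bounded F-spaces. *Compositio Math.*, 37, 1978.

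J. Lingoes. Some boundary conditions for a monotone analysis of symmetric matrices. *Psychometrika*, 36, 1971.

G. Lugosi and S. Mendelson. Near-optimal mean estimators with respect to general norms. *Probab. Theory Related Fields*, 175, 2019.

B. Maurey and G. Pisier. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Math.*, 58, 1976.

S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 21, 2015.

A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

B. Passer. An approximate version of the Jordan von Neumann theorem for finite dimensional real normed spaces. arXiv:1305.3546, 2013.

G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 49, 2012.

J. Steinhardt, M. Charikar and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

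M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 81, 1995.
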